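# A sharp condition number theorem for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone variational inequalities on closed convex subsets of a Hilbert space are studied, under perturbations which preserve monotonicity and the value of the operator at the solution. When the operator is strictly differentiable at the solution, we compute the distance to ill-conditioning exactly. If moreover the solution is interior, this distance lies between $1/\operatorname{cond}Q$ and $\sqrt{\operatorname{lip}A/\operatorname{cond}Q}$, where $\operatorname{lip}A$ is the Lipschitz modulus of the operator. Both bounds are attained. A similar sharp estimate covers boundary solutions on polyhedric sets in separable spaces. The square-root bound fails for merely Lipschitz operators.

*Key words:* monotone variational inequalities, condition number theorems, structured distance to ill-conditioning.

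## 1. Introduction

By the Eckart–Young theorem, an invertible matrix $T$ lies at distance $1/\|T^{-1}\|$ from the singular matrices. For a nonlinear problem $Q$, at distance $d$ from the ill-conditioned problems of its class, one looks for estimates

$$\frac{c_1}{\operatorname{cond}Q}\le d\le\frac{c_2}{\operatorname{cond}Q}.\tag{$*$}$$

Zolezzi [15, 16] proved $(*)$ for a class of variational inequalities with interior solutions in smooth Banach spaces. There $c_1=1$, while $c_2$ depends on the problem and is at least $\operatorname{lip}A\cdot\operatorname{cond}Q$.

When arbitrary Lipschitz perturbations are allowed, the radius theorems of [3, 4, 7, 5] identify the local distance to irregularity with the reciprocal of the regularity modulus, in particular in Asplund spaces [5]. Those perturbations need not preserve monotonicity. Here we ask how far a monotone inequality is from an ill-conditioned *monotone* one. The comparison problem used in [15] is monotone, so the upper bound of that paper applies to this distance too. We know of no better earlier bound.

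We work in Hilbert spaces, with a monotone operator which is strictly differentiable at the solution. Under these restrictions we obtain:

- an exact formula for the distance, for any closed convex set and any position of the solution;
- the estimate $(*)$ with the optimal constant $c_2=\sqrt{\operatorname{lip}A\cdot\operatorname{cond}Q}$, for interior solutions;
- a sharp analogue on polyhedric sets in separable spaces.

Thus no universal $c_2$ exists in the monotone class. We also show that strict differentiability cannot be omitted.

The closest linear result is that of Mehl, Mehrmann and Wojtylak [11], who compute the structured distance to singularity of dissipative Hamiltonian pencils in the Frobenius norm. Our problem leads to the operator norm instead. The radius theorem of [2] concerns a different quantity, the distance to loss of monotonicity.

Section 2 fixes the setting. Section 3 states the distance formula and the basic upper estimate. Section 4 deals with nonsmooth operators, and Section 5 contains the condition number theorem. The proofs are in Section 6.

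## 2. Notations, basic definitions and assumptions

Let $X\ne\{0\}$ be a real Hilbert space with norm $|\cdot|$, identified with its dual. Let $\Omega$ be a ball of positive radius centered at $0$. Let $K$ be a closed convex set containing $0$, possibly unbounded. Passing to its closed span, we assume that the span of $K$ is dense in $X$.

We write $K_r=\{x\in K:|x|\le r\}$. The normal cone to $K$ at $z$ is $N_K(z)$, and $\pi_C$ is the projection onto a closed convex set $C$. All linear operators are bounded.

Given $A:K\to X$ and $p\in\Omega$, let $S(p)$ be the set of all $z\in K$ such that

$$\langle A(z)-p,x-z\rangle\ge0\quad\text{for every }x\in K.$$

This family of inequalities is denoted by $Q=(A,K,\Omega)$. Following [15], for $Q'=(A',K,\Omega)$ we set

$$\operatorname{dist}(Q,Q')=\sup_K|A-A'|+\operatorname{Lip}_K(A-A'),\qquad
\operatorname{cond}Q=\limsup_{p',p''\to0}\frac{\operatorname{hausd}[S(p'),S(p'')]}{|p'-p''|}.$$

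We put $\operatorname{cond}Q=+\infty$ if $S$ has empty values arbitrarily near $0$. The classes $WC$ and $IC$ consist of the problems with finite and infinite condition number, respectively.

Let $\operatorname{lip}A=\lim_{r\downarrow0}\operatorname{Lip}_{K_r}A$. A linear operator $T$ is the *strict derivative* of $A$ at $0$ if $\operatorname{lip}(A-T)=0$. Our standing assumption is

$$A\text{ is monotone on }K,\qquad 0\in S(0),\qquad \operatorname{lip}A<+\infty.\tag{1}$$

A strict derivative is then monotone on the span of $K$, hence on $X$. The distance under study is

$$d(Q)=\inf\{\operatorname{dist}(Q,Q'):\ Q'\in IC,\ A'\text{ monotone on }K,\ A'(0)=A(0)\},\tag{2}$$

where $\inf\emptyset=+\infty$. The normalization $A'(0)=A(0)$ is also imposed in [15]. We call $Q'$ *well-posed* if its solution mapping is single-valued near $0$ and continuous at $0$.

An *$r$-pair* consists of distinct points $z_1,z_2\in K$ and normals $n_i\in N_K(z_i)$ with $|z_i|<r$ and $|n_i+A(0)|<r$. Let $\Gamma_r$ be the set of the corresponding quotients

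$$(h,w)=\frac{(z_1-z_2,\ n_1-n_2)}{|z_1-z_2|}.$$

They satisfy $|h|=1$ and $\langle h,w\rangle\ge0$.

## 3. Distance formula and upper bound

Let $T$ be linear, $|h|=1$ and $w\in X$. Put $w^\perp=w-\langle w,h\rangle h$ and

$$\Phi_T(h,w)=\sup\left\{\frac{\langle Tx+w^\perp,y\rangle}{|x|\,|y|}:\ x+y=h,\ x\ne0,\ y\ne0\right\},$$

$$\Delta(T)=\lim_{r\downarrow0}\ \inf\{\Phi_T(h,w):(h,w)\in\Gamma_r,\ \langle h,w\rangle<r\}.$$

Letting $y\to0$, or $x\to0$, along an arbitrary direction gives

$$\Phi_T(h,w)\ge\max\{|Th+w^\perp|,\ |T^*h-w^\perp|\}.\tag{3}$$

**Theorem 1.** *Assume (1). For every linear operator $T$,*

$$\Delta(T)-\operatorname{lip}(A-T)\le d(Q)\le\Delta(T)+\operatorname{lip}(A-T).$$

*The upper bound persists if only well-posed problems $Q'$ are admitted in (2). In particular, $d(Q)=\Delta(T)$ if $T$ is the strict derivative of $A$ at $0$.*

If $0\in\operatorname{int}K$, then $\Gamma_r=\{(h,0):|h|=1\}$ for small $r$. Taking first $T=0$, and then the derivative, we obtain the following.

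**Corollary 2.** *Assume (1) and let $0\in\operatorname{int}K$. Then $d(Q)\le\operatorname{lip}A$. If $A$ has the strict derivative $T$ at $0$, then*

$$d(Q)=\inf_{|h|=1}\ \sup_{\substack{x+y=h\\x,y\ne0}}\frac{\langle Tx,y\rangle}{|x|\,|y|}.$$

The next estimate links this formula with the condition number.

**Theorem 3.** *Let $T$ be a monotone linear operator and $F\ne\{0\}$ a closed subspace. Put*

$$\sigma=\inf\{|\pi_FTh|:h\in F,\ |h|=1\},\qquad \Lambda=\sup_{|h|=1}\langle Th,h\rangle.$$

*Then, with $\ell=\Lambda$,*

$$\inf\{\Phi_T(h,w):h\in F,\ |h|=1,\ w\in F^\perp\}\le\sqrt{\sigma(\sigma+\ell)}.\tag{4}$$

*If $F=X$, then (4) also holds with $\ell=\|T\|-\sigma$.*

## 4. Nonsmooth operators

For merely Lipschitz operators, the bound $d(Q)\le\operatorname{lip}A$ is optimal up to an absolute factor, even among problems with arbitrarily large condition number.

**Theorem 4.** *Let $K$ be the closed unit disc of $\mathbb R^2$ and let $0<\theta<1/4$. There exists a monotone $5$-Lipschitz operator $A$, differentiable at $0$ and with $A(0)=0$, such that*

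$$1/\theta\le\operatorname{cond}Q<+\infty\qquad\text{and}\qquad d(Q)\ge1/2.$$

## 5. A condition number theorem for monotone variational inequalities

The set $K$ is *polyhedric* if, for all $z\in K$ and $n\in N_K(z)$, the set $\mathbb R_+(K-z)\cap n^\perp$ is dense in the critical cone $\overline{\mathbb R_+(K-z)}\cap n^\perp$. Polyhedra, order intervals of $L^2$ and obstacle sets in $H^1_0$ are examples [6, 12].

**Theorem 5.** *Assume (1) and $0<\operatorname{cond}Q<+\infty$. Let $A$ have the strict derivative $T$ at $0$, and put $\Lambda=\sup_{|h|=1}\langle Th,h\rangle$.*

*(a) If $0\in\operatorname{int}K$, then*

$$\frac1{\operatorname{cond}Q}\le d(Q)\le\frac{\sqrt{\operatorname{lip}A\cdot\operatorname{cond}Q}}{\operatorname{cond}Q}.$$

*(b) If $0\in\operatorname{int}K$, or if $X$ is separable and $K$ is polyhedric, then*

$$\frac1{\operatorname{cond}Q}\le d(Q)\le\frac{\sqrt{1+\Lambda\operatorname{cond}Q}}{\operatorname{cond}Q}.$$

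**Remark 6.** The constant in [15, Theorem 13] is $(L+M)C^*$, where $L\ge0$, $M\ge\operatorname{lip}A$ and $C^*\ge\operatorname{cond}Q$. The constant in (a) is at most its square root. Neither boundedness of $K$ nor the selection hypothesis (14) of [15] is required.

When $0\in\operatorname{int}K$, the perturbed problems of Theorem 1 are well-posed and reduce near $0$ to equations $A'(z)=p$, with $A'$ continuous and $A'(0)=0$. They therefore have property Z of [15], and our upper bounds apply also to the distance $\operatorname{dist}(Q,IC\cap Z^*)$ considered there.

**Example 7.** All bounds in Theorem 5 are attained. Let $K=[-1,1]^2$, $\sigma>0$, $\ell\ge0$ and $\rho=\sqrt{\sigma(\sigma+\ell)}$. The monotone matrices

$$T_1=\begin{pmatrix}\sigma&0\\0&\sigma+\ell\end{pmatrix},\qquad T_2=\begin{pmatrix}0&-\rho\\\rho&\ell\end{pmatrix}$$

both have singular values $\sigma$ and $\sigma+\ell$. Hence both give $\operatorname{cond}Q=1/\sigma$ and $\operatorname{lip}A=\sigma+\ell$.

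For $T_1$, Corollary 2 with $h=(1,0)$ gives $d(Q)=\sigma$. For $T_2$ we have $\Lambda=\ell$ and $|T_2h-T_2^*h|=2\rho$ for every unit $h$. So (3) gives $d(Q)\ge\rho$, which is the value of both upper bounds.

**Example 8.** Part (b) fails for general convex sets. Let $K\subset\mathbb R^2$ be the unit disc centered at a unit vector $e$, and let $A\equiv e$. Then $S(p)=e+(p-e)/|p-e|$ near $0$, so $\operatorname{cond}Q=1$. For $r<1/2$, every $r$-pair satisfies $\langle h,w\rangle=(|n_1|+|n_2|)/2>1/2$. Theorem 1 gives $d(Q)=+\infty$.

## 6. Proofs and auxiliary results

The first lemma is a counterpart, for monotone operators, of Parrott's distance formula [13]. The compression $\Pi B'\Pi$ in part (b) is the one used in [11].

**Lemma 9.** *Let $T$ be linear and $|h|=1$.*

*(a) $\Phi_T(h,w)=\min\{\|T-B\|:B\text{ linear and monotone},\ Bh=-w^\perp\}$.*

*(b) Let $B$ be linear and monotone, $\langle h,w\rangle\ge0$ and $\delta=|Bh+w|$. Then $\langle h,w\rangle\le\delta$ and*

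$$\Phi_T(h,w)\le\|T-B\|+2\delta+2\sqrt{\|B\|\delta}.$$

*Proof.* Let $\Pi$ be the projection onto $h^\perp$, and put

$$Wx=\langle h,x\rangle w^\perp-\langle w^\perp,x\rangle h.$$

Then $W$ is skew, $Wh=w^\perp$, and $\langle Wx,y\rangle=\langle w^\perp,y\rangle$ whenever $x+y=h$.

(a) Adding $W$ to both $T$ and $B$, we may assume $w=0$. Put $\rho=\Phi_T(h,0)$. If $B$ is monotone, $Bh=0$ and $x+y=h$, then $\langle Bx,y\rangle=-\langle By,y\rangle\le0$. Hence $\rho\le\|T-B\|$.

Conversely, homogeneity gives

$$\langle Tx,y\rangle\le\rho|x||y|\tag{5}$$

whenever $y+sx=\lambda h$ with $s>0$ and $\lambda\ne0$. By continuity, (5) holds whenever $\Pi y+s\Pi x=0$ for some $s\ge0$, and whenever $\Pi x=0$.

First let $\dim X<\infty$. Suppose that the ball of radius $\rho$ about $T$ misses the closed convex cone $\mathcal C$ of monotone operators vanishing at $h$. Separation gives an operator $Z$ with

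$$\operatorname{tr}(Z^*B)\le0\quad(B\in\mathcal C),\qquad \operatorname{tr}(Z^*T)>\rho\|Z\|_1,$$

where $\|\cdot\|_1$ is the trace norm. Since $\Pi B\Pi\in\mathcal C$ for every monotone $B$, the operator $\Pi Z\Pi$ is symmetric and negative semidefinite.

By the singular value decomposition, $Z=VU^*$ with $\operatorname{tr}U^*U=\operatorname{tr}V^*V=\|Z\|_1$. On the range $D$ of $U^*\Pi$ consider the bilinear form

$$(U^*\Pi\xi,\ U^*\Pi\xi')\mapsto-\langle V^*\Pi\xi,U^*\Pi\xi'\rangle.$$

It is well defined and symmetric because $\Pi Z\Pi$ is symmetric, and it is positive semidefinite. Diagonalize it in an orthonormal basis $(e_i)$ of $D$, with eigenvalues $s_i\ge0$. Then $-\langle V^*\Pi\xi,e_i\rangle=s_i\langle U^*\Pi\xi,e_i\rangle$ for all $\xi$, that is,

$$\Pi Ve_i+s_i\Pi Ue_i=0.$$

Complete $(e_i)$ by an orthonormal basis of $D^\perp=\ker\Pi U$. Now (5) applies to every pair $(Ue_i,Ve_i)$, so

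$$\operatorname{tr}(Z^*T)=\sum_i\langle TUe_i,Ve_i\rangle\le\rho\sum_i|Ue_i||Ve_i|\le\rho\|Z\|_1,$$

a contradiction.

For general $X$, apply this to the compression of $T$ to each finite-dimensional subspace $E\ni h$, obtaining operators $B_E$. Any weak operator cluster point $B$ of the bounded net $B_E\pi_E$ is monotone, with $Bh=0$ and $\|T-B\|\le\rho$.

(b) The nonnegative numbers $\langle Bh,h\rangle$ and $\langle w,h\rangle$ have sum $\langle Bh+w,h\rangle\le\delta$. It follows that the monotone operator $B'=B+W$ satisfies $|B'h|\le\delta$. Since $B+B^*$ is positive semidefinite,

$$|B'^*h|\le\delta+|(B+B^*)h|\le\delta+2\sqrt{\|B\|\delta}.$$

Moreover $\|B'-\Pi B'\Pi\|\le|B'h|+|B'^*h|$. Now apply (a) to the competitor $\Pi B'\Pi-W$. ∎

We shall use two classical facts about a monotone operator $A$; see [9, Chapter III].

- **(E)** If $A$ is continuous on $K_s$, the inequality posed on $K_s$ has a solution.
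- **(U)** If $z,z'\in S(p)$ and $A$ is continuous near $z$, then the points of $[z,z']$ near $z$ belong to $S(p)$.

For (U), note that every $\zeta\in[z,z']$ satisfies $\langle A(x)-p,x-\zeta\rangle\ge0$ for all $x\in K$, and apply Minty's argument at $\zeta$.

The single-valuedness in the next lemma is well known [8, 14].

**Lemma 10.** *Assume (1) and put*

$$\gamma(A)=\lim_{r\downarrow0}\ \inf_{r\text{-pairs}}\frac{|A(z_1)+n_1-A(z_2)-n_2|}{|z_1-z_2|}.$$

*Then $\operatorname{cond}Q=1/\gamma(A)$. If $Q\in WC$, then $S$ is single-valued near $0$.*

*Proof.* Let $0<c<\gamma(A)$, and choose $r$ such that all $r$-pairs have quotient at least $c$. Take $s<r$ such that $A$ is Lipschitz on $K_s$ and $|A-A(0)|<r/2$ there. Then

$$c|z_1-z_2|\le|p_1-p_2|\quad\text{if }z_i\in K_s,\ p_i\in A(z_i)+N_K(z_i),\ |p_i|<r/2.\tag{6}$$

Let $|p|<\min\{r/2,cs\}$. By (E) and the sum rule for normal cones, there are $z\in K_s$ and $\lambda\ge0$ with

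$$p':=p-\lambda z\in A(z)+N_K(z),$$

where $\lambda=0$ if $|z|<s$. By (1) we have $\langle p',z\rangle\ge0$, hence $|p'|\le|p|$. Comparison with the solution $0$ in (6) gives $|z|<s$. Thus $z\in S(p)$. By (U) and (6), $S(p)=\{z\}$ and $\operatorname{cond}Q\le1/c$.

Conversely, let $Q\in WC$, let $p$ be small and $z,z'\in S(p)$. Choose $z_t\in S(p+t(z'-z))$ with $z_t\to z$ as $t\downarrow0$. Monotonicity gives $\langle z_t-z',z'-z\rangle\ge0$, so $z=z'$. For small $r$, every $r$-pair therefore satisfies $z_i=S(A(z_i)+n_i)$. Hence $\gamma(A)\ge1/\operatorname{cond}Q$. ∎

**Proof of Theorem 1.** *Lower bound.* Let $Q'$ be admissible in (2), and let

$$\operatorname{dist}(Q,Q')+\operatorname{lip}(A-T)<\rho<+\infty.$$

Then $A'-T$ is $\rho$-Lipschitz on $K_r$ for small $r$. We claim that for $z_1,z_2\in K_r$ there is a monotone linear $B$ with

$$\|B-T\|\le\rho,\qquad B(z_1-z_2)=A'(z_1)-A'(z_2).\tag{7}$$

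Let $E$ be spanned by finitely many points of $K$, including $z_1,z_2$. The convex set $K_r\cap E$ has interior in $E$. Almost everywhere on it, the derivative of $\pi_EA'$ belongs to the compact convex set of monotone operators on $E$ within $\rho$ of $\pi_ET|_E$.

By Fubini's theorem we can average this derivative along segments whose endpoints tend to $z_1,z_2$. We obtain $B_E$ in the same set with $B_E(z_1-z_2)=\pi_E(A'(z_1)-A'(z_2))$. The subspaces $E$ form a directed family with dense union, so a weak operator cluster point of $B_E\pi_E$ satisfies (7).

By Lemma 10, $\gamma(A')=0$. Hence, for every small $r$, (7) provides $(h,w)\in\Gamma_r$ and a monotone $B$ within $\rho$ of $T$ for which $|Bh+w|$ is arbitrarily small. Lemma 9(b) gives $\Delta(T)\le\rho$.

*Upper bound.* As in [7, 5], we join a sequence of perturbations accumulating at the solution. To retain monotonicity, we add a small strongly monotone term and interpolate slowly.

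We may assume $\Delta(T)<+\infty$. Fix $\rho>\Delta(T)$, $\eta>\operatorname{lip}(A-T)$ and $\mu>0$. Put

$$\kappa=\rho+\eta+\mu,\qquad \mu_j=2^{-j}\mu,\qquad \varepsilon_j=\mu_j/(4\kappa).$$

Take $r_1$ so small that $A-T$ is $\eta$-Lipschitz on $K_{r_1}$. Let $G_0$ be $\mu$ times the projection onto the ball $\{|x|\le r_1\}$.

Given $r_j$, put $s_j=r_je^{-1/\varepsilon_j}$. Lemma 9(a) provides an $s_j$-pair, with points $z_1^j,z_2^j$ and quotient $(h_j,w_j)$, and a monotone linear $B_j$, such that

$$\|B_j-T\|\le\rho,\qquad |B_jh_j+w_j|<s_j.$$

Define $G_j$ and choose $r_{j+1}$ by

$$G_j(x)=A(0)+B_jx+\mu_jx-A(x),\qquad 0<r_{j+1}<\min\{s_j,\ \mu_j|z_1^j-z_2^j|\}.$$

For every $j\ge0$ we have $G_j(0)=0$. On $K_{r_1}$, the map $G_j$ is $\kappa$-Lipschitz and $A+G_j$ is strongly monotone with constant $\mu_j$. Also $r_j\to0$.

Define $G(0)=0$, and $G=G_0$ where $|x|\ge r_1$. On the shell $r_{j+1}\le|x|\le r_j$ put

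$$G=(1-\chi_j)G_{j-1}+\chi_jG_j,\qquad \chi_j(x)=\min\{1,\varepsilon_j\log(r_j/|x|)\}.$$

These definitions agree on the common spheres, and $|G(x)|\le\kappa\min\{|x|,r_1\}$. Put $A'=A+G$.

Let $x,y\in K$ lie in the $j$-th shell, with $|y|\le|x|$. Then $G(x)-G(y)$ is a convex combination of the increments of $G_{j-1}$ and $G_j$, plus a remainder of norm

$$|\chi_j(x)-\chi_j(y)|\,|G_j(y)-G_{j-1}(y)|\le\varepsilon_j\frac{|x-y|}{|y|}\,2\kappa|y|=\frac{\mu_j}2|x-y|.$$

So on this shell $G$ is $(\kappa+\mu)$-Lipschitz and $A'$ is strongly monotone with constant $\mu_j/2$.

Split any segment of $K$ at the spheres $|x|=r_j$, using continuity if it passes through $0$. We find that $A'$ is monotone on $K$, strictly monotone on $K_{r_1}$, and

$$\operatorname{dist}(Q,Q')\le\kappa r_1+\kappa+\mu.\tag{8}$$

On $K_{s_j}$ we have $|G-G_j|\le2\kappa r_{j+1}$. Hence the quotient defining $\gamma(A')$, evaluated at the $j$-th pair, is at most $s_j+\mu_j+4\kappa\mu_j$. This tends to $0$, so $Q'\in IC$ by Lemma 10.

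It remains to prove well-posedness. Let $0<s\le r_1$ and take $j$ with $r_{j+1}\le s/2$. If $x\in K$ and $|x|=s$, then

$$\langle A'(x),x\rangle\ge\langle A'(x)-A'(x/2),x\rangle\ge\mu_js^2/4.$$

The solution $z$ on $K_s$ given by (E) satisfies $\langle A'(z),z\rangle\le\langle p,z\rangle$. So $|z|<s$ when $|p|<\mu_js/4$, and $z$ then solves the inequality on $K$. It is the only solution, by (U) and strict monotonicity. Since $s$ is arbitrary, $Q'$ is well-posed.

Finally, let $r_1,\mu\downarrow0$, $\rho\downarrow\Delta(T)$ and $\eta\downarrow\operatorname{lip}(A-T)$ in (8). ∎

**Proof of Theorem 3.** The case $\dim X=1$ is immediate, so let $\dim X\ge2$. Write $T_F=\pi_FT|_F$.

*Reduction.* Both sides of (4) are continuous in $T$. If we replace $T$ by $T+\varepsilon I$, then $T_F$ becomes invertible, with polar decomposition $T_F=O|T_F|$ and $O$ orthogonal. Next replace $|T_F|$ by $\max\{|T_F|,m+\varepsilon\}$, where $m$ is the bottom of its spectrum. This changes the operator by at most $\varepsilon$, so it keeps monotonicity, and it makes the bottom of the spectrum an eigenvalue.

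We may therefore assume that $\sigma>0$ and that there are unit vectors $u,v\in F$ with

$$Tu=\sigma v+a,\qquad T^*v=\sigma u+b,\qquad a,b\in F^\perp.$$

Since $\sigma\langle u,v\rangle=\langle Tu,u\rangle\ge0$, we have $u+v\ne0$. Put $w=b-a$ and $\rho=\sqrt{\sigma(\sigma+\ell)}$. By homogeneity, it suffices to prove

$$\langle Tx+w,y\rangle\le\rho|x||y|\qquad\text{whenever }x+y=u+v.\tag{9}$$

The left side equals $\langle T^*y-w,x\rangle$. Exchanging $(T,u,a,x)$ with $(T^*,v,b,y)$ if necessary, we may assume $0<|y|\le|x|$.

*A planar estimate.* Put $T'\xi=T\xi+\langle v,\xi\rangle b-\langle b,\xi\rangle v$. Then $T'-T$ is skew and $T'^*v=\sigma u$. Let $R$ be the compression of $T'$ to a two-dimensional subspace containing $v$ and $y$. We claim that

$$\|R-\ell I\|\le\sigma+\ell.\tag{10}$$

Identify the plane with $\mathbb C$, choosing the axes so that $R\zeta=\alpha\zeta+\beta\bar\zeta$ with $\alpha\in\mathbb C$ and $\beta\ge0$. The symmetric part of $R$ has eigenvalues $\operatorname{Re}\alpha\pm\beta\in[0,\Lambda]$. Thus $\operatorname{Re}\alpha\ge\beta$ and $2\beta\le\Lambda$. The singular values of $R$ are $|\alpha|\pm\beta$. Since $|R^*v|\le\sigma$, we get $|\alpha|\le\sigma+\beta$. Finally, $\|R-\ell I\|=|\alpha-\ell|+\beta$.

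If $2\beta\le\ell$, then

$$|\alpha-\ell|^2\le(\sigma+\beta)^2-2\ell\beta+\ell^2=(\sigma+\ell-\beta)^2-2\sigma(\ell-2\beta),$$

which gives (10).

If $2\beta>\ell$, then $\ell\ne\Lambda$. So we are in the case $F=X$, $T'=T$, $\ell=\|T\|-\sigma$. Now $\ell\le2\operatorname{Re}\alpha$ gives $|\alpha-\ell|\le|\alpha|$. Hence $\|R-\ell I\|\le\|R\|\le\|T\|=\sigma+\ell$, and (10) follows again.

For $\xi,\zeta$ in the plane, (10) yields

$$2\langle T'\xi,\zeta\rangle\le\sigma(|\xi|^2+|\zeta|^2)+\ell|\xi+\zeta|^2.\tag{11}$$

*Conclusion.* For $\tau>0$ put

$$e=y/\tau,\qquad \xi=x-u=v-\tau e,\qquad \zeta=e-v.$$

Then $\xi+\zeta=(1-\tau)e$ and $\langle(T'-T)\xi,\zeta\rangle=(1-\tau)\langle b,e\rangle$. The relations defining $a$ and $b$ give

$$\langle Tx+w,e\rangle=\sigma\langle v,e\rangle+\sigma\langle u,\xi\rangle+\langle T'\xi,\zeta\rangle.$$

Since $|u|=|v|=1$, this can be written as

$$2\langle Tx+w,e\rangle-\sigma(|x|^2+|e|^2)=2\langle T'\xi,\zeta\rangle-\sigma(|\xi|^2+|\zeta|^2).$$

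By (11), the right side is at most $\ell(1-\tau)^2|e|^2$. Multiplying by $\tau$,

$$2\langle Tx+w,y\rangle\le\tau(\sigma|x|^2+\ell|y|^2)+\frac{\sigma+\ell}{\tau}|y|^2-2\ell|y|^2.$$

Minimizing over $\tau$, we obtain

$$\langle Tx+w,y\rangle\le|y|\left(\sqrt{(\sigma+\ell)(\sigma|x|^2+\ell|y|^2)}-\ell|y|\right).$$

This proves (9), because

$$(\rho|x|+\ell|y|)^2-(\sigma+\ell)(\sigma|x|^2+\ell|y|^2)=\ell|y|\,(2\rho|x|-\sigma|y|)\ge0.\qquad∎$$

**Proof of Theorem 4.** We add rapid oscillations, in the manner of convex integration [10]. Write a $2\times2$ matrix as $P+\omega J$, with $P$ symmetric and $J$ the rotation by $\pi/2$. Its determinant is $\det P+\omega^2$. Consider the open sets

$$\mathcal U_1=\{\|P-\theta I\|<\theta/2,\ |\omega|<3\},\qquad \mathcal U_2=\{0<P<2I,\ 1<|\omega|<3\}.$$

All matrices in $\mathcal U=\mathcal U_1\cup\mathcal U_2$ are monotone and have norm less than $5$. Call a segment $[a,b]$ *steep* for a map $f$ if $\langle f(b)-f(a),b-a\rangle>|b-a|^2$.

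*Step 1: one segment.* Let $f:\mathbb R^2\to\mathbb R^2$ be smooth with $Df\in\mathcal U$. Let $\Sigma$ be a compact segment of length $l$ on which $Df\in\mathcal U_1$ and $|\omega|<2$. We modify $f$ so that $\Sigma$ contains finitely many disjoint steep segments of total length at least $\theta l/10$. The modification will be smooth, uniformly as small as we wish, and compactly supported in a prescribed neighborhood of $\Sigma$. It will retain $Df\in\mathcal U$.

Choose coordinates with $\Sigma\subset\{x_2=0\}$. Fix $\varepsilon\in(0,1/8)$ such that

$$\|P-\theta I\|<\theta/2-\varepsilon,\qquad|\omega|<2\qquad\text{on }\Sigma.\tag{12}$$

Put $\Psi(x)=c\,\chi(x_2)(-x_2\cos x_1,\ \sin x_1)$. Here $\chi\in C_c^\infty(\mathbb R)$ equals $1$ near $0$, and $c>0$ is chosen so that $\|D\Psi\|\le\varepsilon/2$. On the axis, $D\Psi=c\cos x_1\,J$.

Suppose that $\{x\in\Sigma:|\omega|<3/2\}$ has length at least $l/2$. Take a smooth function $0\le\eta(x_1)\le1$, supported in this set, with $\int\eta^2\ge l/4$. Add $\lambda^{-1}\eta(x_1)\Psi(\lambda x)$ to $f$.

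For large $\lambda$, this term has derivative of norm less than $\varepsilon$ and is supported within $O(1/\lambda)$ of $\Sigma$. On $\Sigma$ its derivative is $c\eta\cos(\lambda x_1)J+O(1/\lambda)$. Hence both $Df\in\mathcal U$ and (12) are preserved. By the Riemann–Lebesgue lemma, $\int_\Sigma\omega^2$ increases by at least $c^2l/10$. This integral cannot exceed $4l$, so the procedure stops after finitely many repetitions.

We then have $|\omega|>1$ on a finite union $\Sigma'\subset\Sigma$ of compact segments of total length at least $l/2$. Take a smooth cutoff $0\le\varphi\le1$, equal to $1$ near $\Sigma'$, with compact support in the part of the prescribed neighborhood where $Df\in\mathcal U_1$ and $|\omega|>1$. Take a smooth $1$-periodic $\psi$ with $-\theta/2\le\psi'\le1$ and $\psi'=1$ on an interval of length $\theta/4$. Add $\lambda^{-1}\varphi(x)\psi(\lambda x_1)e_1$ to $f$.

The derivative changes by $\varphi\psi'(\lambda x_1)\,e_1\otimes e_1+O(1/\lambda)$. For large $\lambda$ it therefore lies in $\mathcal U_2$ on the support of $\varphi$. The subsegments of $\Sigma'$ on which $\psi'(\lambda x_1)=1$ are steep, and their total length eventually exceeds $\theta l/10$.

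*Step 2: iteration.* Let $(h_j)$ be dense in the unit circle, and start from $f_0(x)=\theta x$. Given $f_{j-1}$, let $E_j$ be the compact subset of $K$ where its derivative has $|\omega|\le1$. On $E_j$ we have $Df_{j-1}\in\mathcal U_1$.

Choose a maximal $2l_j$-separated subset of $E_j$. At each of its points center a segment of length $l_j$ and direction $h_j$. If $l_j<1/j$ is small enough, Step 1 applies to all these disjoint segments. Apply it with disjoint supports of total area less than $2^{-j}$, obtaining $f_j$. Make the uniform change less than $2^{-j}$, and so small that the finitely many steep segments constructed earlier remain steep.

The uniform limit $f$ is monotone and $5$-Lipschitz. On every steep segment constructed, $\langle f(b)-f(a),b-a\rangle\ge|b-a|^2$.

Almost every point belongs to only finitely many supports. Derivatives of Lipschitz maps agree almost everywhere on the set where the maps agree. Hence, for almost every $x$, we have $Df(x)=Df_j(x)$ for all large $j$.

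The supports have total area less than $1$, so there is $x_0\in\operatorname{int}K$ with $Df(x_0)=\theta I$. Put $A(x)=f(x_0+x)-f(x_0)$. Then $\operatorname{cond}Q\ge1/\theta$ by Lemma 10.

*Step 3: perturbations.* Let $A'$ be monotone, with $A'(0)=0$ and $\operatorname{dist}(Q,Q')\le1/2$. Put $g(x)=A'(x-x_0)$ on an open disc $D\subset K$ with center $x_0$ and radius $r$. For almost every $x\in D$, one of two cases occurs.

If $Df(x)$ has $|\omega|>1$, then $Dg(x)$ has $|\omega|>1/2$, so $\det Dg(x)\ge1/4$.

Otherwise $x\in E_j$ for all large $j$. Some segment $[a_j,a_j+l_jh_j]$ of stage $j$ then lies within $3l_j$ of $x$. Use $\operatorname{Lip}(g-f)\le1/2$ on its steep parts and monotonicity of $g$ on the rest. This gives

$$\langle g(a_j+l_jh_j)-g(a_j),h_j\rangle\ge\theta l_j/20.$$

Differentiability at $x$ and density of $(h_j)$ yield $\langle Dg(x)h,h\rangle\ge\theta/20$ for every unit $h$.

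In both cases $\det Dg(x)\ge\theta^2/400$. Since $\|Dg\|\le6$, the least singular value of $Dg$ is at least $m=\theta^2/2400$ almost everywhere.

For $0<\varepsilon\le1$, the map $g_\varepsilon=g+\varepsilon I$ is a bi-Lipschitz homeomorphism of $D$ onto an open set. By monotonicity, its inverse has derivative of norm at most $1/m$ almost everywhere. So the inverse is $1/m$-Lipschitz on every disc contained in $g_\varepsilon(D)$.

The largest such open disc about $g_\varepsilon(x_0)$ has radius at least $mr$. Otherwise its preimage would be relatively compact in $D$, and the disc could be enlarged. Consequently $|g_\varepsilon(x)-g_\varepsilon(y)|\ge m|x-y|$ for $x,y$ within $mr/7$ of $x_0$.

Letting $\varepsilon\downarrow0$ gives $\gamma(A')\ge m$, so $Q'\in WC$. This includes $Q'=Q$, and it shows that $d(Q)\ge1/2$. ∎

**Proof of Theorem 5.** By Theorem 1 and Lemma 10,

$$d(Q)=\Delta(T),\qquad \frac1{\operatorname{cond}Q}=\lim_{r\downarrow0}\ \inf_{(h,w)\in\Gamma_r}|Th+w|.\tag{13}$$

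By (3), $\Phi_T(h,w)\ge|Th+w|-\langle h,w\rangle$ on $\Gamma_r$. This proves the lower bounds.

If $0\in\operatorname{int}K$, then $1/\operatorname{cond}Q=\inf_{|h|=1}|Th|$ and $\operatorname{lip}A=\|T\|$. Both upper bounds follow from Theorem 3 with $F=X$.

Now let $X$ be separable and $K$ polyhedric. Let $S_0$ be the solution mapping for the operator $A_0(x)=A(0)+Tx$. By (13) and Lemma 10, $S_0$ is single-valued and Lipschitz near $0$, with modulus $\operatorname{cond}Q$ at $0$.

A Lipschitz map from an open subset of a separable Hilbert space into a Hilbert space is Gateaux differentiable outside a Gauss null set [1, Chapter 6]. By Fubini's theorem, every segment has arbitrarily small translates which meet this null set in length zero. Hence the Lipschitz constant on a ball is the supremum of the norms of the derivatives.

Fix $r>0$ and $0<c<\operatorname{cond}Q$. We can choose $p$, arbitrarily near $0$, at which $S_0$ has a Gateaux derivative $R$ with $\|R\|>c$. Put $z=S_0(p)$ and $n=p-A_0(z)\in N_K(z)$. We take $p$ so small that $|z|<r$ and $|n+A(0)|<r$.

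Let $C$ be the critical cone at $(z,n)$. The theorem of Haraux and Mignot [6, 12] states that, for polyhedric $K$ and every $k\in X$,

$$z_t:=\pi_K(z+n+tk)=z+t\,\pi_Ck+o(t)\qquad(t\downarrow0).\tag{14}$$

Put $n_t=z+n+tk-z_t\in N_K(z_t)$. Differentiate the identities $z_t=S_0(A_0(z_t)+n_t)$ and $S_0(q)=\pi_K(S_0(q)+q-A_0(S_0(q)))$. Since the maps are Lipschitz, the chain rule for directional derivatives gives

$$\pi_Ck=R(T\pi_Ck+k-\pi_Ck),\qquad Rk=\pi_C(Rk+k-TRk).$$

Thus $C$ equals the range of $R$, so it is a nonzero closed subspace. The second identity becomes $\pi_CTRk=\pi_Ck$. Therefore

$$\inf\{|\pi_CTh|:h\in C,\ |h|=1\}\le1/\|R\|<1/c.$$

By Theorem 3 there are a unit vector $h\in C$ and $w\in C^\perp$ with

$$\Phi_T(h,w)<\sqrt{c^{-1}(c^{-1}+\Lambda)}.$$

Apply (14) with $k=h+w$. For small $t$, the couples $(z_t,n_t)$ and $(z,n)$ form an $r$-pair, and its quotient $(h_t,w_t)$ tends to $(h,w)$. Lemma 9(b), applied to the minimizer $B$ of Lemma 9(a), gives

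$$\langle h_t,w_t\rangle\to0,\qquad \limsup_{t\downarrow0}\Phi_T(h_t,w_t)\le\Phi_T(h,w).$$

Since $r$ was arbitrary, $\Delta(T)\le\sqrt{c^{-1}(c^{-1}+\Lambda)}$. Letting $c\uparrow\operatorname{cond}Q$ completes the proof. ∎
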